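\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}

\title{Sharp dimension bounds for projected weak invariance criteria under Lipschitz Cusco perturbations of maximal monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Consider $\dot x\in F(x)-A(x)$ in $\R^n$, with $F$ Lipschitz Cusco and $A$ maximal monotone, and a closed subset of $\dom A$ on which the minimal section of $A$ is locally bounded. Strong invariance of such a set can be tested on the projected velocities $v-\Pi_{A(x)}(v)$, $v\in F(x)$. We determine the dimensions in which this is true of weak invariance. The criterion with the Bouligand cone is valid for all such data if and only if $n\le2$; those with the convexified cone or with normal cones, if and only if $n\le3$. When $A$ is the normal cone to a convex set, the sharp bound is $n\le3$ for all of them. They hold in every dimension for sets with convex tangent cones. The counterexamples are polyhedral, with $F$ constant.
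\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This paper is concerned with the velocities that are needed to recognize the weak invariant sets of the differential inclusion
\begin{equation}\label{ieq}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e. }t\ge0,\qquad x(0)=x_0\in\overline{\dom A}.
\end{equation}
Here $A$ is a maximal monotone operator on $\R^n$, and $F$ is Lipschitz Cusco, meaning that it is Lipschitz and has nonempty compact convex values. The natural candidates are the \emph{projected velocities}
\[
G(x):=\{v-\Pi_{A(x)}(v):v\in F(x)\},\qquad x\in\dom A.
\]
Indeed, every solution satisfies $\dot x(t)\in G(x(t))$ a.e., and every element of $G(x_0)$ is the initial velocity of a solution \cite[Proposition 3.5]{AHN}. We work with sets $S$ such that
\begin{equation}\label{H}
S\subset\dom A\text{ is closed, and the minimal section }A^\circ\text{ is locally bounded on }S.
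\end{equation}

Adly, Hantoute and Nguyen \cite[Theorem 4.5]{AHN} proved, under a weaker assumption than \eqref{H}, that $S$ is strong invariant exactly when all projected velocities are tangent to it. Tangency may be expressed by the Bouligand cone $\T^B_S$, by its closed convex hull, or by the proximal or Fr\'echet normal cone $\N_S$. Their criterion for weak invariance \cite[Theorem 4.7]{AHN}, proved under \eqref{H}, has a different form. It uses the larger set $F(x)-A(x)\cap\B_r$, for a suitable radius $r$. We ask whether that set can be reduced to $G(x)$; that is, whether weak invariance is characterized by one of the conditions
\begin{align}
&G(x)\cap\T^B_S(x)\ne\emptyset&&\forall x\in S,\tag{T}\label{T}\\
&G(x)\cap\overline{\co}\,\T^B_S(x)\ne\emptyset&&\forall x\in S,\tag{coT}\label{coT}\\
&\sup_{\xi\in\N_S(x)}\ \min_{v\in F(x)}\langle\xi,v-\Pi_{A(x)}(v)\rangle\le0&&\forall x\in S.\tag{N}\label{N}
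\end{align}
Each of them is sufficient. We prove that they are necessary, for all data of a given class satisfying \eqref{H}, in exactly the following dimensions.
\begin{center}
\begin{tabular}{l|ccc}
&\eqref{T}&\eqref{coT}&\eqref{N}\\\hline
$A$ maximal monotone&$n\le2$&$n\le3$&$n\le3$\\
$A=\N_C$, with $C$ closed and convex&$n\le3$&$n\le3$&$n\le3$\\
$A$ maximal monotone, all $\T_S^B(x)$ convex&all $n$&all $n$&all $n$
\end{tabular}
\end{center}
The positive results are topological: projected velocities are the equilibria of a rescaled system. The negative ones come from self-similar solutions that spiral out of a point. We also find the best truncation radius that depends only on $\|F(x)\|$ and $\|A^\circ(x)\|$.

The question has a positive answer in every dimension for the two kinds of systems that \eqref{ieq} combines. If $A=0$, then $G=F$ and the three conditions are the classical viability criteria \cite{AF,CLSW}. If $F$ is single-valued, then solutions are unique and the strong invariance theorem applies; see \cite{AHN0} for this setting and \cite{STD} for recent Hamiltonian conditions in it. The dependence on $n$ is therefore caused by the interaction of $F$ and $A$.

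For $A=\N_C$, the equivalence of \eqref{ieq} with the projected inclusion goes back to Henry and Cornet \cite{He,Co}. The classical criteria do not apply to that inclusion, since $G$ need not be upper semicontinuous. Weak invariance for sweeping processes is studied in \cite{CP,HV} through truncations of the normal cone. Closest to our question is the work of Barnard and Wolenski \cite{BW} on stratified systems. They identify a set of essential velocities, with the two properties of $G$ recalled above, and use it in Hamiltonian criteria for both kinds of invariance. They assume that every stratum carries a nonempty set of velocities tangent to it. This may fail for \eqref{ieq}, even with polyhedral data, and our four-dimensional example shows that the analogous criterion for \eqref{ieq} is false.

Our three-dimensional example also gives a Mayer problem, with constant control set, polyhedral convex potential and linear cost, in which every optimal control switches infinitely often. This is an instance of Fuller's phenomenon \cite{ZB}. Optimal spirals of a similar shape are known for a large deviation problem with oblique reflection in the octant \cite{LH}.

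Section 2 collects the notation and the tools. Section 3 studies the system obtained by blowing up \eqref{ieq} at a point. The invariance criteria are proved in Section 4 and shown to be sharp in Section 5. Section 6 treats the corresponding necessary condition for weak Lyapunov pairs.

\section{Notation and main tools}

We write $\B(x,r)$ for the closed ball and $\B_r:=\B(0,r)$. For a set $S$, we denote by $d_S$, $\Pi_S$ and $\sigma_S$ its distance function, projection and support function, and we put $\|S\|:=\sup_{v\in S}\|v\|$. If $Q$ is nonempty, compact and convex, then
\[
\partial\sigma_Q(y)=\{q\in Q:\langle q-p,y\rangle\ge0\ \ \forall p\in Q\}.
\]
This multifunction is upper semicontinuous (usc), has nonempty compact convex values, and is constant on open rays from the origin.

The cone $\T_S^B(x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$. Its polar is the Fr\'echet normal cone. The latter contains the proximal normal cone, formed by the $\xi$ such that $\langle\xi,x'-x\rangle\le c\|x'-x\|^2$ for some $c\ge0$ and all $x'\in S$. The symbol $\N_S$ stands for either normal cone. Thus \eqref{T}$\Rightarrow$\eqref{coT}$\Rightarrow$\eqref{N}.

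The minimal section is $A^\circ(x):=\Pi_{A(x)}(0)$. Projections onto convex sets are nonexpansive, so
\begin{equation}\label{proj}
\|\Pi_{A(x)}(v)\|\le\|v\|+\|A^\circ(x)\|,
\end{equation}
and $G(x)$ is compact and connected.

Solutions of \eqref{ieq} are continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. We use the following facts from \cite{Br} and \cite[Section 3]{AHN}. A solution exists for each $x_0$. Every solution satisfies
\begin{equation}\label{control}
\dot x(t)=f(t)-\Pi_{A(x(t))}(f(t))\quad\text{a.e.}
\end{equation}
for some measurable \emph{control} $f(t)\in F(x(t))$. For a given bounded measurable $f$, the inclusion $\dot x\in f(t)-A(x)$ has exactly one solution from each point of $\overline{\dom A}$, and the distance between two of its solutions is nonincreasing.

A closed set $S\subset\overline{\dom A}$ is \emph{weak invariant} if some solution from each $x_0\in S$ stays in $S$, and \emph{strong invariant} if all of them do. Under \eqref{H} we put
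\[
\mathfrak m(x):=\inf_{\rho>0}\ \sup_{x'\in S\cap\B(x,\rho)}\|A^\circ(x')\|\ \ge\ \|A^\circ(x)\|.
\]

\begin{theorem}[{\cite[Theorem 4.7]{AHN}}]\label{t.AHN}
A set $S$ satisfying \eqref{H} is weak invariant iff, for every $x\in S$,
\[
\sup_{\xi\in\N_S(x)}\ \inf_{v\in F(x)}\ \inf_{x^*\in A(x)\cap\B_{\mathfrak m(x)+\|F(x)\|}}\langle\xi,v-x^*\rangle\le0.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.2.1]{AF}}]\label{t.eq}
Let $\Delta\subset\R^n$ be nonempty, compact and convex, and let $\Psi:\Delta\rightrightarrows\R^n$ be usc with nonempty compact convex values. If $\Psi(z)\cap\T^B_\Delta(z)\ne\emptyset$ for all $z\in\Delta$, then $0\in\Psi(z)$ for some $z\in\Delta$.
\end{theorem}

The last tool belongs to the Poincar\'e--Bendixson theory of differential inclusions; see \cite{Fi}. We include a proof of the form that we need.

\begin{lemma}\label{l.plane}
Let $\Psi:\R^2\rightrightarrows\R^2$ be usc with nonempty compact convex values, and let $Z:=\{u:0\in\Psi(u)\}$. Let $z:[0,\infty)\to\R^2$ be a bounded solution of $\dot z\in\Psi(z)$, and let $\Gamma$ be the closure of its range. Then:
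\begin{itemize}
\item[(i)] $\co\Gamma$ meets $Z$;
\item[(ii)] $\Gamma$ meets every closed, connected and unbounded set $E\supset Z$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $Z$ is closed. We claim that every open set $U$ with $\Gamma\subset U\subset\R^2\setminus Z$ contains a simple closed polygon whose inside meets $Z$.

By separation, upper semicontinuity and a partition of unity, there is a continuous $g:\R^2\setminus Z\to\R^2\setminus\{0\}$ with $\langle g(u),w\rangle\ge1$ for all $w\in\Psi(u)$. Call an oriented segment $[p,p']\subset U$ \emph{positive} if $\langle g(u),p'-p\rangle>0$ at each of its points $u$.

Let $m>0$ be a Lipschitz constant of $z$. Choose $\eta>0$ such that $\Gamma+\B_\eta\subset U$ and $\|g(u)-g(u')\|\le1/(4m)$ whenever $u,u'\in\Gamma+\B_\eta$ and $\|u-u'\|\le2\eta$. With $\tau:=\eta/(2m)$, integration gives
\[
\langle g(u),z(s+\tau)-z(s)\rangle\ge3\tau/4\qquad\forall s\ge0,\ u\in\B(z(s),\eta).
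\]
As $g$ is bounded on $\Gamma+\B_\eta$, there is $\delta\in(0,\eta/2)$ such that $[z(s),p']$ is positive for all $s\ge0$ and $p'\in\B(z(s+\tau),\delta)$. Take integers $i<j$ with $\|z(i\tau)-z(j\tau)\|\le\delta$. Then
\[
z(i\tau),\ z((i+1)\tau),\ \dots,\ z((j-1)\tau),\ z(i\tau)
\]
is a closed path of positive segments. Overlapping positive segments have the same orientation. Subdividing at all vertices and crossings, we get a finite directed plane graph that has a directed cycle and no pair of opposite edges. A shortest directed cycle is a simple closed polygon with positive sides.

Run along this polygon, stopping at each vertex while the unit tangent turns through the exterior angle. The tangent makes an acute angle with $g$ throughout, and its total rotation is $\pm2\pi$. So $g$ has winding number $\pm1$ along the polygon, and cannot be defined, continuous and nonzero on all of its inside. This proves the claim.

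If (i) failed, we could take $U$ convex, and the inside of the polygon would lie in $U$. If (ii) failed, we could take $U=\R^2\setminus E$. The connected set $E$ would then meet the inside and avoid the polygon, so it would be bounded.
\end{proof}

\section{Solutions of the tangent system}

Throughout this section we fix a set $D\subset\dom A$, a point $x_0\in D$, and $\rho,M>0$ such that
\[
\|F(x)\|+\|A^\circ(x)\|\le M\qquad\forall x\in D\cap\B(x_0,\rho).
\]
We put $K:=F(x_0)$ and $Q:=A(x_0)\cap\B_M$. The \emph{tangent system} at $x_0$ is
\begin{equation}\label{tan}
\dot y(t)=v(t)-q(t),\qquad v(t)\in K,\quad q(t)\in\partial\sigma_Q(y(t))\quad\text{a.e. }t\ge0,
\end{equation}
with $v,q$ measurable. Its solutions are $2M$-Lipschitz. By \eqref{proj}, the projections $\Pi_Q$ and $\Pi_{A(x_0)}$ agree on $K$. Since $q=\Pi_Q(v)$ means that $q\in\partial\sigma_Q(v-q)$, we have
\begin{equation}\label{fix}
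w\in G(x_0)\iff w\in K-\partial\sigma_Q(w).
\end{equation}

\begin{lemma}\label{l.blow}
Let $x_k(\cdot)$ be solutions of the inclusion in \eqref{ieq} with values in $D$, and let $t_k\downarrow0$ be such that $(x_k(0)-x_0)/t_k\to y_0$. Then a subsequence of
\[
y_k(t):=\frac{x_k(t_kt)-x_0}{t_k}
\]
converges, locally uniformly, to a solution of \eqref{tan} with $y(0)=y_0$.
\end{lemma}

\begin{proof}
Write $\dot x_k=f_k-g_k$ as in \eqref{control}. By \eqref{proj}, $\|f_k\|\le M$ and $\|g_k\|\le M$ as long as $x_k$ remains in $\B(x_0,\rho)$. For large $k$ this is so on $[0,\rho/(4M)]$. Hence, along a subsequence and on every bounded interval, $y_k\to y$ uniformly, while $v_k:=f_k(t_k\cdot)$ and $q_k:=g_k(t_k\cdot)$ converge weakly in $L^2$ to some $v$ and $q$. Clearly $\dot y=v-q$.

Since $F$ is continuous and $A$ has closed graph, $d_K(v_k)$ and $d_Q(q_k)$ tend to $0$ in $L^\infty$ on bounded intervals. By convexity, $v(t)\in K$ and $q(t)\in Q$ a.e. For $p\in Q$, monotonicity gives $\langle q_k-p,y_k\rangle\ge0$, and so $\langle q-p,y\rangle\ge0$ a.e. Letting $p$ range over a countable dense subset of $Q$, we get $q(t)\in\partial\sigma_Q(y(t))$ a.e.
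\end{proof}

\begin{lemma}\label{l.energy}
Every solution of \eqref{tan} with $y(0)=0$ satisfies $y(1)\in K-Q\cap\B_r$, where $r^2=\|K\|^2+\|A^\circ(x_0)\|^2$.
\end{lemma}

\begin{proof}
For a.e. $t$, the Lipschitz function $s\mapsto\sigma_Q(y(s))-\langle q(t),y(s)\rangle$ has a minimum at $s=t$. Thus $\frac{d}{dt}\sigma_Q(y)=\langle q,\dot y\rangle$ a.e. With $p:=A^\circ(x_0)\in Q$, and $\|\cdot\|_2$ the norm of $L^2(0,1;\R^n)$, we obtain
\[
0\le\sigma_Q(y(1))-\langle p,y(1)\rangle=\int_0^1\langle q-p,v-q\rangle\,dt
=\Big\|\frac{v-p}2\Big\|_2^2-\Big\|q-\frac{v+p}2\Big\|_2^2 .
\]
By the parallelogram law,
\[
\|q\|_2\le\Big\|\frac{v+p}2\Big\|_2+\Big\|\frac{v-p}2\Big\|_2\le\big(\|v\|_2^2+\|p\|^2\big)^{1/2}\le r.
\]
Hence $\int_0^1q\,dt\in Q\cap\B_r$, while $\int_0^1v\,dt\in K$.
\end{proof}

The next result is where the dimension enters.

\begin{proposition}\label{p.low}
Let $y(\cdot)$ solve \eqref{tan} with $y(0)=0$, and let $Y$ be the closure of $\{\lambda y(t):\lambda,t\ge0\}$.
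\begin{itemize}
\item[(i)] If $n\le2$, then $G(x_0)$ meets the closure of $\{y(t)/t:t>0\}$.
\item[(ii)] If $n=3$, then $G(x_0)$ meets $\co Y$.
\item[(iii)] If $n=3$, $A=\N_C$ for a closed convex set $C$, and $Y\subset\T^B_C(x_0)$, then $G(x_0)$ meets $Y$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $G:=G(x_0)$.

(i) If $n=1$, we regard $K$, $Q$ and $y$ as lying on an axis of $\R^2$, which preserves \eqref{tan} and \eqref{fix}. So let $n=2$. Choose $w\in G$ of maximal norm. For a.e. $t$,
\[
\langle y,\dot y\rangle=\langle y,v-q\rangle\le\langle y,v-\Pi_Q(v)\rangle\le\|w\|\,\|y\|,
\]
so that $\|y(t)\|\le t\|w\|$. This settles the case $w=0$.

If $w\ne0$, put $z(s):=e^{-s}y(e^s)$. This function solves
\[
\dot z\in\Psi(z):=K-\partial\sigma_Q(z)-z.
\]
In the notation of Lemma \ref{l.plane}, we have $\Gamma\subset\B_{\|w\|}$, and $Z=G$ by \eqref{fix}. The set $E:=G\cup\{\lambda w:\lambda\ge1\}$ is closed, connected and unbounded, so it meets $\Gamma$. As $E\cap\B_{\|w\|}=G$, the assertion follows.

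(ii) If $K\cap Q\ne\emptyset$, then $0\in G\cap Y$, and both (ii) and (iii) hold. Otherwise there are a unit vector $\nu$ and $c>0$ with $\langle\nu,\cdot\rangle\ge c$ on $K-Q$. Consider the central projection $\pi(w):=w/\langle\nu,w\rangle$ from $\{\langle\nu,\cdot\rangle>0\}$ onto the plane $H:=\{\langle\nu,\cdot\rangle=1\}$. It is continuous and maps convex sets to convex sets. Therefore
\[
\Psi(u):=\pi\big(K-\partial\sigma_Q(u)\big)-u,\qquad u\in H,
\]
satisfies the assumptions of Lemma \ref{l.plane} in $H$. Since $\partial\sigma_Q$ is constant on open rays, \eqref{fix} gives $Z=\pi(G)$.

The function $h(t):=\langle\nu,y(t)\rangle$ satisfies $c\le\dot h\le2M$. Define $z(s):=\pi(y(t))$, where $h(t)=e^s$. Then $z$ stays in the compact set $\pi(K-Q)$, and
\[
\frac{dz}{ds}=\pi(\dot y)-z\in\Psi(z)\quad\text{a.e.}
\]
Moreover, $\Gamma\subset Y$. By Lemma \ref{l.plane}(i), $\pi(G)$ meets the cone $\co Y$, and hence so does $G$.

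(iii) We continue with $K\cap Q=\emptyset$ and the notation of (ii). Put $\Lambda:=\T^B_C(x_0)$. Its polar is $A(x_0)$, and $G=\Pi_\Lambda(K)$ by Moreau's decomposition.

Suppose first that $K\subset\Lambda$, so that $G=K$. Both $y(t)$ and $\bar y(t):=\int_0^tv$ lie in $\Lambda$. Thus $\langle q,y\rangle=\sigma_Q(y)=0$, and
\[
\frac12\frac d{dt}\|y-\bar y\|^2=\langle q,\bar y\rangle\le0.
\]
Consequently $y(1)=\bar y(1)\in G$.

Otherwise take $v'\in K\setminus\Lambda$, and put $w:=\Pi_\Lambda(v')\in G$ and $\zeta:=v'-w\ne0$. Then $\langle\zeta,w\rangle=0$, and $\langle\zeta,\cdot\rangle\le0$ on $\Lambda\supset\Gamma$. The vectors $\zeta$ and $\nu$ are not parallel, because $\langle\nu,w\rangle>0$. So $H$ contains a closed half-line starting at $\pi(w)$ on which $\langle\zeta,\cdot\rangle>0$, except at $\pi(w)$. Let $E$ be the union of this half-line and $\pi(G)$. By Lemma \ref{l.plane}(ii), $\Gamma$ meets $E$, necessarily at a point of $\pi(G)$. Hence $G$ meets $Y$.
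\end{proof}

\section{Weak invariant sets}

We begin with an improvement of Theorem \ref{t.AHN} that holds in all dimensions. The radius becomes smaller, and it no longer involves the values of $A$ at neighbouring points.

\begin{theorem}\label{t.radius}
Let $S$ satisfy \eqref{H}, and put $r(x):=\big(\|F(x)\|^2+\|A^\circ(x)\|^2\big)^{1/2}$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $S$ is weak invariant.
\item[(ii)] For every $x\in S$, the set $F(x)-A(x)\cap\B_{r(x)}$ meets $\T^B_S(x)$.
\item[(iii)] For every $x\in S$,
\[
\sup_{\xi\in\N_S(x)}\ \inf_{v\in F(x)}\ \inf_{x^*\in A(x)\cap\B_{r(x)}}\langle\xi,v-x^*\rangle\le0.
\]
\end{itemize}
For $n\ge2$, no smaller function of $\|F(x)\|$ and $\|A^\circ(x)\|$ can replace $r(x)$.
\end{theorem}

\begin{proof}
Assume (i) and fix $x_0\in S$. Apply Lemma \ref{l.blow} with $D=S$, taking for every $x_k(\cdot)$ the same solution from $x_0$ that stays in $S$. The limit $y(\cdot)$ starts at $0$ and takes its values in $\T_S^B(x_0)$, so (ii) follows from Lemma \ref{l.energy}. Polarity gives (ii)$\Rightarrow$(iii). Since $r(x)\le\mathfrak m(x)+\|F(x)\|$, Theorem \ref{t.AHN} gives (iii)$\Rightarrow$(i).

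For the last assertion, let $\alpha,\beta\ge0$ and let $e_1,e_2$ be orthonormal. Take $S=e_1^\perp$, $A=\N_S+\beta e_2$ and $F\equiv\{\alpha e_1\}$. Then $S=\dom A$ is invariant, $\|F(x)\|=\alpha$ and $\|A^\circ(x)\|=\beta$. If $x^*\in A(x)$ satisfies $\langle e_1,\alpha e_1-x^*\rangle\le0$, then $\|x^*\|^2\ge\alpha^2+\beta^2$. Thus (ii) and (iii) fail for any smaller radius.
\end{proof}

We now give the projected criteria.

\begin{theorem}\label{t.pos}
Let $S$ satisfy \eqref{H}.
\begin{itemize}
\item[(i)] Each of \eqref{T}, \eqref{coT} and \eqref{N} implies that $S$ is weak invariant.
\item[(ii)] If $n\le3$, then weak invariance is equivalent to \eqref{coT} and to \eqref{N}.
\item[(iii)] Weak invariance is equivalent to all three conditions in each of the following cases:
\begin{itemize}
\item[(a)] $n\le2$;
\item[(b)] $n=3$ and $A=\N_C$ for a closed convex set $C$;
\item[(c)] $n$ is arbitrary and $\T_S^B(x)$ is convex for every $x\in S$.
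\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Assertion (i) follows from \eqref{proj} and Theorem \ref{t.AHN}.

Let $S$ be weak invariant, fix $x_0\in S$, and construct $y(\cdot)$ as in the previous proof. The cone $Y$ of Proposition \ref{p.low} is contained in $\T^B_S(x_0)$, which in case (b) is contained in $\T_C^B(x_0)$. That proposition therefore gives (ii), as well as cases (a) and (b) of (iii).

In case (c), the set $\Delta:=\T^B_S(x_0)\cap\B_{2M}$ is compact and convex. Let $z\in\Delta$, and choose $s_k\in S$ and $t_k\downarrow0$ with $(s_k-x_0)/t_k\to z$. Apply Lemma \ref{l.blow} to solutions from $s_k$ that stay in $S$. We get a solution $y(\cdot)$ of \eqref{tan} from $z$ with values in $\T^B_S(x_0)$. As it is $2M$-Lipschitz, $y(t)/(1+t)\in\Delta$ for all $t\ge0$.

Let $d$ be a cluster point of $(y(t)-z)/t$ as $t\downarrow0$. Then $d-z\in\T^B_\Delta(z)$. Also $d\in K-\partial\sigma_Q(z)$, by upper semicontinuity and convexity. So Theorem \ref{t.eq} applies to $\Psi(z):=K-\partial\sigma_Q(z)-z$. By \eqref{fix}, the zero that it provides belongs to $G(x_0)\cap\Delta$.
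\end{proof}

\section{Sharpness of the dimension bounds}

In both examples below, $F$ is constant and $A(\lambda x)=A(x)$ for $\lambda>0$. If $\gamma(\cdot)$ is a solution, then so is $t\mapsto\lambda\gamma(t_0+t/\lambda)$. Hence the cone $\{\lambda\gamma(t):\lambda>0,\ t\ge0\}$ is weak invariant as soon as it is closed.

We start in $\R^3$, where $x_1,x_2,x_3$ denote coordinates. Let $R(x_1,x_2,x_3):=(-x_2,x_1,x_3)$ and, for $k=0,1,2,3$,
\[
b_k:=R^k(4,-5,4),\qquad c_k:=R^k(6,1,6),\qquad v_k:=R^k(7,4,7).
\]
Define
\begin{equation}\label{ex3}
\varphi(x):=\max_{k}\max\{\langle b_k,x\rangle,\langle c_k,x\rangle\},\qquad A:=\partial\varphi,\qquad F\equiv K:=\co\{v_0,\dots,v_3\},
\end{equation}
and consider the convex cone $P:=\{x:x_3\ge\max(|x_1|,|x_2|)\}$. All these data are symmetric under $R$. Since $A$ is bounded and everywhere defined, every closed set satisfies \eqref{H}.

\begin{proposition}\label{p.3}
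For the data \eqref{ex3}, the following assertions hold.
\begin{itemize}
\item[(i)] The cones $\bd P$ and $S:=\R^3\setminus\inte P$ are weak invariant.
\item[(ii)] $G(0)\subset\inte P$. In particular, $G(0)\cap\T_S^B(0)=\emptyset$.
\item[(iii)] A solution that enters $\inte P$ stays there, and $P$ is strong invariant.
\end{itemize}
\end{proposition}

\begin{proof}
The set $\bd P\setminus\{0\}$ is the union of the four rotations of
\[
\Sigma:=\{h(1,u,1):h>0,\ -1<u\le1\}.
\]
The inner products of $(1,u,1)$ with the eight gradients are
\[
\begin{array}{c|cccc}
k&0&1&2&3\\\hline
b_k&8-5u&9+4u&5u&-1-4u\\
c_k&12+u&5+6u&-u&7-6u
\end{array}
\]
For $-1<u\le1$, the maximum is attained by $b_0$ when $u\le-2/3$ and by $c_0$ when $u\ge-2/3$. The only other gradient that attains it is $b_1$, at $u=1$. Hence
\begin{equation}\label{near}
A(x)\subset Q_0:=\co\{b_0,c_0,b_1\}\quad\text{for all $x$ in a neighbourhood of }\Sigma.
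\end{equation}
Let $\ell(x):=x_3-x_1$ and $d:=(1,3,1)$. The form $\ell$ takes the values $0,11,14,3$ at $v_0,\dots,v_3$, and $0,0,-1$ at $b_0,c_0,b_1$. Moreover, $v_0-b_0=3d$ and $v_0-c_0=d$. So for $v\in K$ and $q\in Q_0$,
\begin{equation}\label{key}
\ell(v-q)\ge0,\quad\text{with equality only if }v=v_0\text{ and }v-q\in[d,3d].
\end{equation}
Note also that the third coordinate is at least $1$ on $K-A(x)$, for every $x$.

(i) Let $p:=(1,-1,1)$, so that $p+d=2Rp$. Starting from $p$, move with velocity $v_0-b_0=3d$ for time $1/33$. This leads to $p+d/11$, where $u=-2/3$. Then move with velocity $v_0-c_0=d$ for time $10/11$. The resulting arc solves the inclusion and joins $p$ to $2Rp$ in time $\tau:=31/33$.

Parametrize this arc as $\gamma$ on $[\tau,2\tau]$, and extend it by $\gamma(2t)=2R\gamma(t)$ and $\gamma(0)=0$. We obtain a Lipschitz solution that lies in $\bd P$ and meets each of its rays. Thus $\bd P$ is weak invariant. From a point outside $P$, follow any solution until it reaches $\bd P$, if it ever does, and then stay in $\bd P$. Thus $S$ is weak invariant.

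(ii) Let $w\in G(0)$. Since $\varphi=\sigma_{A(0)}$, relation \eqref{fix} gives $w\in K-A(w)$. In particular $w\ne0$. If $w\in\Sigma$, then $\ell(w)=0$, so \eqref{near} and \eqref{key} give $w\in[d,3d]$. This is impossible, because $d\notin P$. By symmetry, the connected set $G(0)$ avoids $\bd P$.

On the other hand, $(0,0,7)\in K$ and $(0,0,6)\in A(0)\subset\{x_3\le6\}$. Hence $(0,0,1)\in G(0)\cap\inte P$, and so $G(0)\subset\inte P$. Finally, $\T_S^B(0)=S$ because $S$ is a closed cone.

(iii) Suppose that $x(t)\in\inte P$ on $[t_0,t_1)$ and $x(t_1)\in\bd P$. As $x_3$ increases, $x(t_1)\ne0$, and by symmetry we may assume that $x(t_1)\in\Sigma$. By \eqref{near} and \eqref{key}, $\ell(x(t))$ is nondecreasing near $t_1$. But it is positive on $[t_0,t_1)$ and vanishes at $t_1$, a contradiction.

Now let $x(0)\in P$. The solution from $x(0)+(0,0,\varepsilon)$ with the same control stays in $\inte P$, within distance $\varepsilon$ of $x(\cdot)$. Letting $\varepsilon\downarrow0$ gives $x(t)\in P$.
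\end{proof}

The failure of \eqref{T} is not confined to this particular $F$. The map $v\mapsto v-\Pi_{A(0)}(v)$ is nonexpansive. So, for small $\varepsilon>0$, assertions (i) and (ii) hold for every Lipschitz Cusco $F$ with $K\subset F(x)\subset K+\B_{2\varepsilon}$. These multifunctions include a uniform neighbourhood of the constant $K+\B_\varepsilon$.

The next corollary shows that testing with controls that switch finitely often, in place of constant ones, would not detect the weak invariance of $S$ either.

\begin{corollary}\label{c.fuller}
For the data \eqref{ex3}, let $x(\cdot)$ be a solution with $x(0)=0$ and $x(T)\in S$ for some $T>0$. Then, up to a null set, its control takes the values $v_0,v_1,v_2,v_3$ cyclically on infinitely many intervals that accumulate at $0$. In particular, the problem
\[
\text{minimize }\ x_3(1)-x_1(1)\quad\text{subject to}\quad\dot x\in f(t)-\partial\varphi(x),\quad f(t)\in K,\quad x(0)=0,
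\]
has an optimal control, and every optimal control switches infinitely often.
\end{corollary}

\begin{proof}
By Proposition \ref{p.3}(iii), $x(t)\in\bd P\setminus\{0\}$ on $(0,T]$. Let $\vartheta(t)$ be a continuous polar angle of $(x_1(t),x_2(t))$. At a time when $x(t)=h(1,u,1)\in\Sigma$, the nonnegative function $\ell\circ x$ vanishes. So $\ell(\dot x(t))=0$ at almost all such times. By \eqref{key}, the control then equals $v_0$ and $\dot x(t)=\lambda d$ with $\lambda\in[1,3]$. Consequently
\[
\dot\vartheta=\frac{\lambda(3-u)}{h(1+u^2)}\ge\frac\lambda h=\frac{\dot x_3}{x_3}.
\]
The same holds on $R^k\Sigma$, with control $v_k$. Thus $\vartheta$ is strictly increasing and tends to $-\infty$ as $t\downarrow0$, which proves the first assertion.

The cost is nonnegative because $P$ is strong invariant, and it vanishes for the solution $t\mapsto\gamma(\tau t)/\tau$. So optimal solutions exist, and all of them end in $\bd P\subset S$.
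\end{proof}

In the example above the spiral surrounds the projected velocities, as Theorem \ref{t.pos}(ii) requires. With one more dimension, it can be separated from them by a hyperplane. In $\R^4$ we put
\begin{gather*}
m_1:=(1,0,0,1),\qquad m_2:=(0,1,1,0),\qquad m_3:=(3,-1,3,0),\\
v_-:=(1,-3,0,0),\qquad v_+:=(-1,4,0,0),
\end{gather*}
and
\begin{equation}\label{ex4}
C:=\{x:\langle m_j,x\rangle\ge0,\ j=1,2,3\},\qquad A:=\N_C,\qquad F\equiv[v_-,v_+].
\end{equation}
Here $A^\circ=0$ on $C$, so every closed subset of $C$ satisfies \eqref{H}. Only the reaction of the first wall can increase $x_4$. From the origin, a constant control never presses against that wall, whereas a switching control can do so at every time scale.

\begin{proposition}\label{p.4}
For the data \eqref{ex4} there is a weak invariant set $S\subset C$, which is a union of four two-dimensional polyhedral cones, such that $\xi:=(1,0,0,-38)$ satisfies
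\[
\langle\xi,x\rangle\le0\quad\forall x\in S,\qquad\qquad\langle\xi,w\rangle\ge\tfrac1{13}\quad\forall w\in G(0).
\]
In particular, $\xi$ is a proximal normal to $S$ at $0$, and \eqref{N} fails.
\end{proposition}

\begin{proof}
Consider the following path. In each row, $p_{i+1}$ is reached from $p_i$ with the given velocity in the given time.
\[
\begin{array}{c|c|c|c|c|c}
i&p_i&(\langle m_j,p_i\rangle)_{j=1,2,3}&\langle\xi,p_i\rangle&\text{velocity}&\text{time}\\\hline
0&(-1,33,12,1)&(0,45,0)&-39&v_-&15\\
1&(14,-12,12,1)&(15,0,90)&-24&v_-+\frac32m_2&24\\
2&(38,-48,48,1)&(39,0,306)&0&v_+&39\\
3&(-1,108,48,1)&(0,156,33)&-39&v_++\frac12m_1&6\\
4&(-4,132,48,4)&(0,180,0)&-156&&
\end{array}
\]
The path lies in $C$. The second constraint is active on $[p_1,p_2]$ and the first one on $[p_3,p_4]$, so the path solves the inclusion. It joins $p_0$ to $p_4=4p_0$ in time $84$. Parametrize it as $\gamma$ on $[28,112]$, and extend it by $\gamma(4t)=4\gamma(t)$ and $\gamma(0)=0$. This Lipschitz solution generates the closed cone
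\[
S:=\bigcup_{i=0}^3(\R_+p_i+\R_+p_{i+1}),
\]
which is therefore weak invariant. The table shows that $\langle\xi,\cdot\rangle\le0$ on $S$.

Next, $G(0)=\Pi_C([v_-,v_+])$. The points of the segment are $v=(\alpha,\beta,0,0)$, with $|\alpha|\le1$ and $\beta=(1-7\alpha)/2$. Put $\mu:=(\beta-3\alpha)/19=(1-13\alpha)/38$, and define $w$ by
\[
\begin{array}{c|c|c}
\alpha&w&(\langle m_j,w\rangle)_{j=1,2,3}\\\hline
{[1/7,\,1]}&v-\frac\beta2m_2&(\alpha,\ 0,\ 3\alpha-2\beta)\\
{[1/13,\,1/7]}&v&(\alpha,\ \beta,\ 3\alpha-\beta)\\
{[-1,\,1/13]}&v+\mu m_3&\big((3-\alpha)/38,\ \beta+2\mu,\ 0\big)
\end{array}
\]
In each case $w\in C$, and $w-v$ is zero or a nonnegative multiple of some $m_j$ whose constraint is active at $w$. Hence $w=\Pi_C(v)$. In each case the fourth coordinate of $w$ vanishes, so that $\langle\xi,w\rangle=\langle m_1,w\rangle\ge1/13$.
\end{proof}

Together with Theorem \ref{t.pos}, the following statement completes the table of the introduction.

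\begin{theorem}\label{t.neg}
There are weak invariant sets satisfying \eqref{H} for which
\begin{itemize}
\item[(i)] \eqref{T} fails, in every dimension $n\ge3$, with $F$ a constant square and $A$ the subdifferential of a finite polyhedral convex function;
\item[(ii)] \eqref{T}, \eqref{coT} and \eqref{N} all fail, in every dimension $n\ge4$, with $F$ a constant segment and $A$ the normal cone to an intersection of three half-spaces.
\end{itemize}
\end{theorem}

\begin{proof}
Use Propositions \ref{p.3} and \ref{p.4}. To add $k$ dimensions, replace $S$ by $S\times\R^k$, and $F$ and $A$ by $(x,x')\mapsto F(x)\times\{0\}$ and $(x,x')\mapsto A(x)\times\{0\}$.
\end{proof}

\section{Weak $a$-Lyapunov pairs}

Let $a\ge0$, and let $V,W:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous. We assume that
\begin{equation}\label{HV}
W\ge0,\qquad\dom V\subset\dom A,\qquad A^\circ\text{ is locally bounded on }\dom V.
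\end{equation}
The contingent derivative of $V$ at $x\in\dom V$ is
\[
V'(x;w):=\liminf_{t\downarrow0,\ w'\to w}\frac{V(x+tw')-V(x)}t.
\]

\begin{definition}
The pair $(V,W)$ is a weak $a$-Lyapunov pair for \eqref{ieq} if from each $x_0\in\dom V$ there is a solution such that
\begin{equation}\label{lyap}
e^{at}V(x(t))+\int_0^tW(x(s))\,ds\le V(x_0)\qquad\forall t\ge0.
\end{equation}
\end{definition}

By \cite[Corollary 5.6]{AHN}, all solutions satisfy \eqref{lyap} iff $V'(x;w)\le-aV(x)-W(x)$ for all $x\in\dom V$ and all $w\in G(x)$. We determine when the counterpart of this condition is necessary for weak pairs.

\begin{theorem}
\begin{itemize}
\item[(i)] Let $n\le2$, and let $(V,W)$ be a weak $a$-Lyapunov pair satisfying \eqref{HV}. Then for every $x\in\dom V$ there is $v\in F(x)$ such that
\[
V'\big(x;v-\Pi_{A(x)}(v)\big)\le-aV(x)-W(x).
\]
\item[(ii)] For every $n\ge3$ this can fail, even with $a=0$, $W=0$, $V$ nonnegative and Lipschitz, $F$ constant and $A$ bounded.
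\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $x_0\in\dom V$ and a solution satisfying \eqref{lyap}. It stays in $D:=\dom V$. Let $\Omega$ be the closed set of cluster points of $(x(t)-x_0)/t$ as $t\downarrow0$. Lemma \ref{l.blow}, with $x_k(\cdot)=x(\cdot)$, gives a solution of \eqref{tan} with $y(0)=0$ and $y(t)/t\in\Omega$ for all $t>0$. By Proposition \ref{p.low}(i), there is $w\in\Omega\cap G(x_0)$. From \eqref{lyap} and the lower semicontinuity of $W$ we get
\[
V'(x_0;w)\le\limsup_{t\downarrow0}\frac{V(x(t))-V(x_0)}t\le-aV(x_0)-W(x_0).
\]

(ii) Take $F$, $A$ and the cone $S$ from the proof of Theorem \ref{t.neg}(i), and let $V:=d_S$. Given $x_0$, choose a solution that stays in $S$ and starts from a point of $S$ nearest to $x_0$. The solution from $x_0$ with the same control remains within distance $d_S(x_0)$ of it. So $(V,0)$ is a weak $0$-Lyapunov pair. Since $V$ is Lipschitz and positively homogeneous, $V'(0;w)=d_S(w)$. By Proposition \ref{p.3}(ii), this has a positive minimum on the compact set $G(0)$.
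\end{proof}

\end{document}
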